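# A Note on the Norms That Give the Matrix-valued Fischer-Burmeister Merit Function a Lipschitz Continuous Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all functions $h$ on the $n\times n$ symmetric matrices whose composition with the Fischer-Burmeister function has a Lipschitz continuous gradient: $\nabla h$ must be Lipschitz continuous and satisfy a Neumann condition on the singular matrices. Composition then multiplies the Lipschitz constant by at most $15+5\ln n$, and the logarithm is necessary. The only squared Euclidean norms that qualify are $\mathrm{Trace}(WR^2)$ with $W$ positive definite. For these we compute the Lipschitz constant from the eigenvalues of $W$, up to an absolute factor.

## 1 Introduction

The Fischer-Burmeister function (FB function) $\Phi$ turns the semidefinite complementarity problem (SDCP) into a nonsmooth equation. Tseng [12] found that its squared Frobenius norm is nevertheless differentiable. Sim, Sun and Ralph [11] proved that the gradient is Lipschitz continuous, by estimates whose constants are powers of $n$. The Lorentz cone was treated by Chen and Tseng [3] and by Chen, Sun and Sun [2], and general symmetric cones by Kong, Tunçel and Xiu [7]. Later work such as [10] changes the function $\Phi$, but continues to measure it in the standard norm.

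In this note we keep $\Phi$ and ask which norms can be used. The question arises as soon as one weights or preconditions the residual, and to our knowledge it has not been studied. We answer it for $\Psi_h:=h\circ\Phi$ with an arbitrary real function $h$.

- $\Psi_h$ is differentiable if and only if $h$ is differentiable and $v^T\nabla h(R)v=0$ whenever $Rv=0$ (Theorem 3.1).
- For such $h$, the Lipschitz constant of $\nabla\Psi_h$ lies between that of $\nabla h$ and $15+5\ln n$ times it. If $h$ is also orthogonally invariant, the factor is at most $5+4\sqrt2$ (Theorem 3.2). This makes the result of [11] independent of the dimension.
- A quadratic form qualifies if and only if it is $\frac12\mathrm{Trace}(WR^2)$ for a symmetric $W$. The Lipschitz constant is then comparable, up to absolute factors, to
$$\max_j|\lambda_j(W)|+\sum_{j\le n/2}\frac{\lambda_j(W)-\lambda_{n+1-j}(W)}{2j-1}$$
(Theorem 4.1). So the logarithm occurs even for Euclidean norms within any fixed factor greater than one of the Frobenius norm.

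Theorem 5.1 extends the characterization and the logarithmic bound to all symmetric cones, and so contains the Lipschitz continuity statements for the gradient in [2, 7]. We do not claim that the numerical constants are optimal.

Let $S^n$ be the space of real symmetric $n\times n$ matrices, with $\langle A,B\rangle=\mathrm{Trace}(A^TB)$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $|R|=(R^2)^{1/2}$. Eigenvalues $\lambda_j$ and singular values $s_j$ are listed in decreasing order. The symbols $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ denote the Frobenius (for vectors, Euclidean), operator and nuclear norms, and $\|(U,V)\|^2=\|U\|^2+\|V\|^2$. The least Lipschitz constant of $\nabla f$, possibly infinite, is $\mathrm{Lip}(\nabla f)$. Finally, $\ell_n:=\sum_{j=1}^n1/(2j-1)$, so that $\frac12\ln(2n+1)\le\ell_n\le1+\frac12\ln n$.

## 2 Preliminaries

**Definition 2.1** *For $X,Y\in S^n$, let $C=C(X,Y):=(X^2+Y^2)^{1/2}$ and $\Phi=\Phi(X,Y):=C-X-Y$. For $h:S^n\to\Re$, let $\Psi_h:=h\circ\Phi$. A differentiable $h$ satisfies the Neumann condition if*
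$$v^T\nabla h(R)v=0\quad\text{whenever }R\in S^n,\ v\in\Re^n,\ Rv=0.\tag{N}$$

When $R$ has rank $n-1$, the matrix $vv^T$ is normal to the set of singular matrices at $R$, which explains the name. Recall from [12] that $\Phi(X,Y)=0$ if and only if $X,Y\succeq0$ and $\langle X,Y\rangle=0$.

For $A\in S^n$, let $\mathcal L_A(E):=AE+EA$. This map is self-adjoint on $S^n$. Diagonalizing $C$ shows that the range of $\mathcal L_C$ consists of the matrices whose quadratic form vanishes on $\ker C$.

For a differentiable $f$ on a Euclidean space, $\mathrm{Lip}(\nabla f)\le\Lambda$ holds if and only if
$$|f(p+d)-f(p)-\langle\nabla f(p),d\rangle|\le\tfrac12\Lambda\|d\|^2\quad\text{for all }p,d.\tag{1}$$
For the "if" part, apply the cocoercivity inequality [9, Theorem 2.1.5] to the convex function $f+\frac12\Lambda\|\cdot\|^2$ and expand. Condition (1) also says that both functions $\frac12\Lambda\|\cdot\|^2\pm f$ are convex.

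The next lemma is essentially known. The trace inequality behind (a) is in [13], and the argument below is similar to that of [1, Lemma 3.4].

**Lemma 2.1** *For $X,Y,U,V,E\in S^n$ and $v\in\Re^n$:*

*(a) $\|C(X+U,Y+V)-C(X,Y)\|\le\|(U,V)\|$, so $\Phi$ is $(1+\sqrt2)$-Lipschitz;*

*(b) $\|\mathcal L_X(E)\|^2+\|\mathcal L_Y(E)\|^2\le\|\mathcal L_C(E)\|^2$;*

*(c) $\|(X+Y)v\|\le\sqrt2\|Cv\|$ and $\|\Phi v\|\le(1+\sqrt2)\|Cv\|$.*

**Proof.** Put $\tilde X=X+U$, $\tilde Y=Y+V$ and $\tilde C=C(\tilde X,\tilde Y)$. Consider the self-adjoint maps $\mathcal T(E)=XE\tilde X+YE\tilde Y$ and $\mathcal C(E)=CE\tilde C$ on $\Re^{n\times n}$. We claim that $\mathcal T\preceq\mathcal C$.

Replace $C$ and $\tilde C$ by $(C^2+\epsilon I)^{1/2}$ and $(\tilde C^2+\epsilon I)^{1/2}$, where $\epsilon>0$. The block row $[C^{-1}X,\ C^{-1}Y]$ and the block column $[\tilde X\tilde C^{-1};\ \tilde Y\tilde C^{-1}]$ are contractions. Thus $\|\mathcal C^{-1}\mathcal T(E)\|_{op}\le\|E\|_{op}$, and the eigenvalues of $\mathcal C^{-1/2}\mathcal T\mathcal C^{-1/2}$ lie in $[-1,1]$. Letting $\epsilon\to0$ proves the claim.

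Testing the claim at $E=I$ gives $\langle X,\tilde X\rangle+\langle Y,\tilde Y\rangle\le\langle C,\tilde C\rangle$. This is (a), since $\|C\|=\|(X,Y)\|$. The case $U=V=0$ gives (b), since $\|\mathcal L_A(E)\|^2=2\,\mathrm{Trace}(A^2E^2)+2\langle E,AEA\rangle$. Part (c) follows from $\|Xv\|^2+\|Yv\|^2=\|Cv\|^2$. **QED**

As in [11], the main task is to bound a solution of a Lyapunov equation. The quantity we need is
$$\gamma(h):=\sup\{\|\mathcal L_C^{-1}(\nabla h(\Phi))\|_{op}:\ X,Y\in S^n,\ C\succ0\}.$$
The function $h$ need not be twice differentiable, so we use an exact expansion in place of smoothing.

## 3 The proof for a general function

The first lemma extends Tseng's gradient formula [12, Lemma 6.3].

**Lemma 3.1** *Let $h$ be differentiable and satisfy (N). Given $X,Y\in S^n$, put $H:=\nabla h(\Phi)$. Then $\mathcal L_C(G)=H$ has a solution $G\in S^n$, and $\Psi_h$ is differentiable with*
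$$\nabla_X\Psi_h=\mathcal L_X(G)-H,\qquad\nabla_Y\Psi_h=\mathcal L_Y(G)-H.\tag{2}$$
*If $\nabla h$ is continuous, so is $\nabla\Psi_h$. Moreover,*
$$\mathrm{Lip}(\nabla\Psi_h)\le(3+2\sqrt2)\,\mathrm{Lip}(\nabla h)+4\gamma(h).\tag{3}$$

**Proof.** If $Cv=0$, then $\Phi v=0$ by Lemma 2.1(c), so $v^THv=0$. Hence $G$ exists.

Let $d=(U,V)$, $Z=C(X+U,Y+V)-C$ and $\tilde\Phi=\Phi+Z-U-V$. Squaring $C+Z$ gives
$$\mathcal L_C(Z)=\mathcal L_X(U)+\mathcal L_Y(V)+U^2+V^2-Z^2.$$
Take the inner product with $G$, and put $\rho:=h(\tilde\Phi)-h(\Phi)-\langle H,\tilde\Phi-\Phi\rangle$. We obtain
$$\begin{aligned}&\Psi_h(X+U,Y+V)-\Psi_h(X,Y)-\langle\mathcal L_X(G)-H,U\rangle-\langle\mathcal L_Y(G)-H,V\rangle\\&\qquad=\rho+\langle G,U^2+V^2-Z^2\rangle.\end{aligned}\tag{4}$$
By Lemma 2.1(a), $\rho=o(\|d\|)$, and the last term has modulus at most $2\|G\|_{op}\|d\|^2$. This proves (2).

Suppose that $\nabla h$ is continuous and $(X_k,Y_k)\to(X,Y)$, with associated matrices $C_k,H_k,G_k$. By Lemma 2.1(b),
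$$\|\mathcal L_{X_k}(G_k-G)\|\le\|\mathcal L_{C_k}(G_k-G)\|=\|H_k-\mathcal L_{C_k}(G)\|\to0.$$
The same holds with $Y_k$, so $\nabla\Psi_h$ is continuous.

For (3), we may assume that its right-hand side $\Lambda$ is finite. Then $|\rho|\le\frac12\mathrm{Lip}(\nabla h)(1+\sqrt2)^2\|d\|^2$. Hence (4) gives (1) for $\Psi_h$ at every point with $C\succ0$. These points are dense and $\nabla\Psi_h$ is continuous, so (1) holds everywhere. **QED**

The next lemma uses the triangular model of an operator with a rank-one real part. This idea, and the weights $1/(2j-1)$, come from the theory of Volterra operators due to Livšic, Macaev, Gohberg and Krein; see [6]. For related logarithmic bounds on Hadamard multipliers, see Mathias [8].

**Lemma 3.2** *Let $C\succ0$, let $x$ be a unit vector, and put $T:=\mathcal L_C^{-1}(xx^T)$. Then $T\succeq0$, $\langle C,T\rangle=\frac12$, and*
$$s_j(CT)\le\frac{2}{\pi(2j-1)}\qquad(1\le j\le n).$$
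*Also, $x^T\mathcal L_C^{-1}(H)x=\langle H,T\rangle$ for every $H\in S^n$.*

**Proof.** We have $T=\int_0^\infty e^{-tC}xx^Te^{-tC}dt\succeq0$. The two identities follow from $CT+TC=xx^T$ and the self-adjointness of $\mathcal L_C$.

The matrix $CT$ is similar to $C^{1/2}TC^{1/2}$, so its eigenvalues are real. Choose an orthogonal $Q$ such that $B=Q^TCTQ$ is upper triangular. Then $B+B^T=yy^T$ with $y=Q^Tx$. Therefore $B_{ij}=y_iy_j$ for $i<j$, and $B_{ii}=y_i^2/2$.

Divide $[0,1]$ into consecutive intervals $J_i$ of length $y_i^2$. Let $f_i=1_{J_i}/y_i$, with $f_i=0$ if $y_i=0$. The nonzero $f_i$ are orthonormal in $L^2[0,1]$, and $B_{ij}=\langle f_i,\mathcal Vf_j\rangle$, where $(\mathcal Vf)(s)=\int_s^1f$. Thus, apart from zero rows and columns, $B$ is a compression of the Volterra operator $\mathcal V$. The singular values of $\mathcal V$ are $2/(\pi(2j-1))$, and compression does not increase them. **QED**

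**Lemma 3.3** *Let $C\succ0$ and $H\in S^n$ satisfy $|v^THv|\le\kappa\|Cv\|\,\|v\|$ for all $v$. Then $\|\mathcal L_C^{-1}(H)\|_{op}\le\frac2\pi\kappa\ell_n$.*

**Proof.** By Lemma 3.2, it suffices to show that $|\langle H,T\rangle|\le\kappa\|CT\|_*$ for every $T\succeq0$. By continuity we may take $T\succ0$.

Write $CT=QP$ with $Q$ orthogonal and $P\succeq0$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $T^{-1/2}PT^{-1/2}$, with eigenvalues $\mu_i\ge0$, and put $v_i=T^{1/2}u_i$. Then $T=\sum_iv_iv_i^T$ and $Cv_i=QPT^{-1/2}u_i=\mu_iQv_i$. Hence
$$|\langle H,T\rangle|\le\kappa\sum_i\|Cv_i\|\,\|v_i\|=\kappa\sum_i\mu_i\,u_i^TTu_i=\kappa\,\mathrm{Trace}(P)=\kappa\|CT\|_*.$$
**QED**

**Theorem 3.1** *Let $h:S^n\to\Re$ be any function. Then $\Psi_h$ is differentiable if and only if $h$ is differentiable and satisfies (N). The same holds with "continuously differentiable" in both places.*

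**Proof.** Sufficiency is Lemma 3.1. For necessity, given $R\in S^n$, put
$$E=(I+2R^2)^{1/2},\qquad X=\tfrac12(E+I)-R,\qquad Y=\tfrac12(E-I)-R.$$
These matrices commute, $X^2+Y^2=(E-R)^2$, and $E-R\succ0$. Thus $\Phi(X,Y)=R$. Since $(X,Y)$ depends smoothly on $R$, the function $h$ inherits differentiability, or continuous differentiability, from $\Psi_h$.

Now let $Rv=0$ with $\|v\|=1$, and put $J=|R|/\sqrt2-R$. Then $Jv=0$ and $\sqrt2|J|=\sqrt2|R|-R$, so
$$\Phi(J+tvv^T,J-tvv^T)=R+\sqrt2\,|t|\,vv^T.$$
Along this line, $\Psi_h=h(R)+\sqrt2\,|t|\,v^T\nabla h(R)v+o(|t|)$. Differentiability at $t=0$ forces (N). **QED**

**Theorem 3.2** *Let $h$ be differentiable and satisfy (N). Then*
$$\mathrm{Lip}(\nabla h)\le\mathrm{Lip}(\nabla\Psi_h)\le(15+5\ln n)\,\mathrm{Lip}(\nabla h).$$
*If also $h(QRQ^T)=h(R)$ for all $R$ and all orthogonal $Q$, then $\mathrm{Lip}(\nabla\Psi_h)\le(5+4\sqrt2)\,\mathrm{Lip}(\nabla h)$.*

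**Proof.** Suppose that $\Lambda=\mathrm{Lip}(\nabla\Psi_h)$ is finite. The functions $h_t(R)=\Psi_h(tI,-R)$ have $\Lambda$-Lipschitz gradients, and they converge pointwise to $h$ as $t\to+\infty$. Convexity of $\frac12\Lambda\|\cdot\|^2\pm h_t$ passes to the limit. This proves the lower bound.

Now suppose that $L=\mathrm{Lip}(\nabla h)$ is finite. For a unit vector $v$, the matrix $R'=(I-vv^T)R(I-vv^T)$ annihilates $v$, and $\|R-R'\|^2\le2\|Rv\|^2$. Condition (N) at $R'$ gives
$$|v^T\nabla h(R)v|\le\sqrt2\,L\|Rv\|.$$
By Lemma 2.1(c), Lemma 3.3 applies to $H=\nabla h(\Phi)$ with $\kappa=(2+\sqrt2)L$. From (3),
$$\mathrm{Lip}(\nabla\Psi_h)\le\Big(3+2\sqrt2+\frac8\pi(2+\sqrt2)\ell_n\Big)L\le(15+5\ln n)L.$$

If $h$ is orthogonally invariant, differentiating the invariance shows that $\nabla h(R)$ commutes with $R$. Let $v$ be a common unit eigenvector, with $Rv=\lambda v$. Condition (N) at $R-\lambda vv^T$ gives $|v^T\nabla h(R)v|\le L|\lambda|$. Thus $\pm\nabla h(R)\preceq L|R|$.

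By Lemma 2.1(c) and operator monotonicity of the square root, $|\Phi|\preceq(1+\sqrt2)C$. With $T$ as in Lemma 3.2, it follows that $|\langle\nabla h(\Phi),T\rangle|\le(1+\sqrt2)L/2$. So $\gamma(h)\le(1+\sqrt2)L/2$, and (3) completes the proof. **QED**

For norms, (N) has a geometric meaning.

**Corollary 3.1** *Let $\nu$ be a norm on $S^n$. Then $\nu(\Phi)^2$ is differentiable if and only if $\nu$ is differentiable away from $0$ and*
$$\nu(R)\le\nu(R+R')\quad\text{whenever }R,R'\in S^n,\ RR'=0.$$
*In that case, its gradient is Lipschitz continuous if and only if that of $\nu^2$ is.*

**Proof.** The matrices $R'$ with $RR'=0$ form the subspace spanned by the $vv^T$ with $Rv=0$. For the convex function $h=\nu^2$, condition (N) says that $0$ minimizes $h(R+\cdot)$ on this subspace. Apply Theorems 3.1 and 3.2. **QED**

The displayed inequality holds for every unitarily invariant norm. Every norm that passes the test of Corollary 3.1 also retains the main algorithmic property of the usual merit function, as the following adaptation of Tseng's argument [12] shows.

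**Proposition 3.1** *Let $h$ be differentiable, satisfy (N), and have $\langle\nabla h(R),R\rangle>0$ for $R\ne0$. Let $M:S^n\to S^n$ be differentiable and monotone. Then every stationary point of $X\mapsto\Psi_h(X,M(X))$ solves the SDCP for $M$.*

**Proof.** Put $Y=M(X)$, $A=C-X\succeq0$ and $B=C-Y\succeq0$. Then $AB+BA=\Phi^2$. By (2), the partial gradients are $-\mathcal L_A(G)$ and $-\mathcal L_B(G)$, so
$$\langle\nabla_X\Psi_h,\nabla_Y\Psi_h\rangle=\|G\Phi\|^2+2\,\mathrm{Trace}(AGBG)\ge\|G\Phi\|^2.$$
At a stationary point, the left side equals $-\langle\nabla_Y\Psi_h,M'(X)\nabla_Y\Psi_h\rangle\le0$. Hence $G\Phi=0$. Then $\langle\nabla h(\Phi),\Phi\rangle=2\,\mathrm{Trace}(CG\Phi)=0$, so $\Phi=0$. **QED**

## 4 Euclidean norms

For $W\in S^n$ and $m=\lfloor n/2\rfloor$, define
$$h_W(R):=\tfrac12\mathrm{Trace}(WR^2),\qquad\Psi_W:=h_W\circ\Phi,\qquad\sigma(W):=\sum_{j=1}^m\frac{\lambda_j(W)-\lambda_{n+1-j}(W)}{2j-1}.$$
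We have $\nabla h_W=\frac12\mathcal L_W$ and $\mathrm{Lip}(\nabla h_W)=\|W\|_{op}$. The form $h_W$ is positive definite exactly when $W\succ0$.

The next lemma is the self-adjoint case of the known description of Lyapunov-like maps; compare [4]. We include a direct proof.

**Lemma 4.1** *A quadratic form on $S^n$ satisfies (N) if and only if it equals $h_W$ for some $W\in S^n$.*

**Proof.** Clearly $h_W$ satisfies (N). Conversely, let $\mathcal W$ be the gradient map of a quadratic form satisfying (N). It is linear and self-adjoint, and $v^T\mathcal W(R)v'=0$ for all $v,v'\in\ker R$. Put $W=\mathcal W(I)$ and fix a unit vector $u$. Then $\mathcal W(uu^T)$ has zero compression to $u^\perp$. Taking $R=I-uu^T$ gives $u^T\mathcal W(uu^T)u=u^TWu$.

Let $w\perp u$ be a unit vector. The identity $\langle\mathcal W(uu^T),ww^T\rangle=0$ persists when $u$ and $w$ are rotated together in their plane. Differentiating it and using self-adjointness gives
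$$w^T\mathcal W(uu^T)u=w^T\mathcal W(ww^T)u.$$
Taking $R=I-uu^T-ww^T$ shows that these two numbers add up to $w^TWu$. Thus $\mathcal W(uu^T)$ and $\frac12\mathcal L_W(uu^T)$ agree in every block. The matrices $uu^T$ span $S^n$, so $\mathcal W=\frac12\mathcal L_W$. **QED**

For example, with symmetric weights $\omega_{ij}$, the function $\sum_{i,j}\omega_{ij}\Phi_{ij}^2$ is differentiable exactly when $\omega_{ij}=(\omega_{ii}+\omega_{jj})/2$ for all $i,j$. In particular, $\sum_{i\le j}\Phi_{ij}^2$ is not differentiable for $n\ge2$. For invertible $A$, the function $\|A\Phi A^T\|^2$ is differentiable only when $A^TA$ is a multiple of $I$.

**Lemma 4.2** *Let $k=2m\ge2$ and $K_{ij}=(-1)^{\min(i,j)-1}$ for $1\le i,j\le k$. The eigenvalues of $K$ are $\pm1/\sin\frac{(2j-1)\pi}{2k}$, $1\le j\le m$.*

**Proof.** We have $K=P\,\mathrm{diag}(1,-2,2,\dots,-2)P^T$, where $P$ is the lower triangular matrix of ones. Therefore
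$$2y^TK^{-1}y=2y_1^2+\sum_{i=2}^k(-1)^{i-1}(y_i-y_{i-1})^2=y_1^2-y_k^2+2\sum_{i=2}^k(-1)^iy_{i-1}y_i.$$
After changes of sign of the coordinates, $2K^{-1}$ is tridiagonal, with diagonal $(1,0,\dots,0,-1)$ and off-diagonal entries $1$. The vector with entries $\cos((i-\frac12)\theta)$ is an eigenvector of this matrix, with eigenvalue $2\cos\theta$, for each $\theta=(2l-1)\pi/(2k)$, $1\le l\le k$. These values of $\cos\theta$ are the numbers $\pm\sin\frac{(2j-1)\pi}{2k}$. **QED**

**Theorem 4.1** *For a quadratic form $h$, the function $\Psi_h$ is differentiable if and only if $h=h_W$ for some $W\in S^n$. For every $W\in S^n$,*
$$\max\Big\{(3+2\sqrt2)\|W\|_{op},\ \frac{2\sqrt2}{\pi}\sigma(W)\Big\}\le\mathrm{Lip}(\nabla\Psi_W)\le(5+4\sqrt2)\|W\|_{op}+\frac{8\sqrt2}{\pi}\sigma(W).$$

**Proof.** The first assertion follows from Theorem 3.1 and Lemma 4.1.

*Upper bound.* Let $C\succ0$, take $x$ and $T$ as in Lemma 3.2, and put $t=\lambda_{\lceil n/2\rceil}(W)$. For $G=\mathcal L_C^{-1}(\frac12\mathcal L_W(\Phi))$ we have
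$$x^TGx=\mathrm{Trace}(W\Phi T)=\tfrac12x^TWx-t\langle X+Y,T\rangle-\mathrm{Trace}\big((W-tI)(X+Y)T\big).$$
Lemma 2.1(c) gives $\pm(X+Y)\preceq\sqrt2\,C$, so $|\langle X+Y,T\rangle|\le\sqrt2/2$. It also gives $\|(X+Y)C^{-1}\|_{op}\le\sqrt2$, so
$$s_j((X+Y)T)\le\frac{2\sqrt2}{\pi(2j-1)}.$$
The positive and negative parts of $W-tI$ have singular values $\lambda_j(W)-t$ and $t-\lambda_{n+1-j}(W)$ for $j\le m$, followed by zeros. Applying von Neumann's trace inequality to each part, we get
$$\gamma(h_W)\le\frac{1+\sqrt2}{2}\|W\|_{op}+\frac{2\sqrt2}{\pi}\sigma(W).$$
The upper bound now follows from (3).

*Lower bound.* For a unit vector $v$, we have $\Psi_W(-vv^T,-vv^T)=(3+2\sqrt2)v^TWv$. Since $\Psi_W$ and its gradient vanish at the origin, (1) gives the first lower bound.

For the second, let $n\ge2$ and $k=2m$. Choose an orthonormal basis whose first $k$ vectors span eigenvectors of $W$ for its $m$ largest and $m$ smallest eigenvalues. Rotate these $k$ vectors so that the leading $k\times k$ block of $W$ and the matrix $K$ have common eigenvectors, with eigenvalues in the same order. By Lemma 4.2 and $\sin\theta\le\theta$,
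$$a:=\frac1k\sum_{i,j\le k}K_{ij}W_{ij}=\sum_{j=1}^m\frac{\lambda_j(W)-\lambda_{n+1-j}(W)}{k\sin\frac{(2j-1)\pi}{2k}}\ge\frac2\pi\sigma(W).$$
In this basis, for $0<\tau<1$ and $\eta\in\{1,-1\}$, set
$$X=Y=\frac{\eta}{\sqrt2}\,\mathrm{diag}\big((-\tau)^i\big)_{i=1}^n.$$
Then $C=\mathrm{diag}(\tau^i)$, and $\Phi$ is diagonal with $\Phi_{ii}=(1+\sqrt2\,\eta(-1)^{i-1})\tau^i$. For $i,j\le k$,
$$2G_{ij}=W_{ij}\frac{\Phi_{ii}+\Phi_{jj}}{\tau^i+\tau^j}\longrightarrow W_{ij}(1+\sqrt2\,\eta K_{ij})\qquad(\tau\to0).$$

Let $x$ have its first $k$ entries equal to $k^{-1/2}$, and any remaining entry zero. In (4), take $U=-V=sxx^T/\sqrt2$, so that $\|d\|=|s|$. This perturbation leaves $X+Y$ unchanged and replaces $C^2$ by $C^2+s^2xx^T$. For fixed $\tau$ we therefore have $Z=O(s^2)$ and $\rho=O(s^4)$, and the right side of (4) is $s^2x^TGx+O(s^4)$. By (1), $\mathrm{Lip}(\nabla\Psi_W)\ge2|x^TGx|$. Letting $\tau\to0$ gives
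$$\mathrm{Lip}(\nabla\Psi_W)\ge|x^TWx+\sqrt2\,\eta a|.$$
For one choice of $\eta$, this is at least $\sqrt2\,a$. **QED**

**Corollary 4.1** *(a) Let $\delta>0$, and let $W$ have $m$ eigenvalues equal to $1+\delta$ and the others equal to $1$. Then $\mathrm{Lip}(\nabla h_W)\le1+\delta$, but $\mathrm{Lip}(\nabla\Psi_W)\ge\frac{\sqrt2}{\pi}\delta\ln n$. Hence the order $\ln n$ in Theorem 3.2 is optimal.*

*(b) The matrix-valued map $\Phi^2$ is continuously differentiable. Its derivative is Lipschitz continuous with constant at most $10+16\sqrt2$ for every $n$, in the operator norm induced by the Frobenius norms.*

**Proof.** In (a), $\sigma(W)=\delta\ell_m\ge\frac12\delta\ln n$. For (b), the Cauchy-Schwarz inequality and $\sum_j(2j-1)^{-2}=\pi^2/8$ give $\sigma(W)\le\frac\pi2\|W\|$ for every $W\in S^n$. So the gradient of $\langle W,\Phi^2\rangle=2\Psi_W$ has Lipschitz constant at most $(10+16\sqrt2)\|W\|$. Take the supremum over $\|W\|=1$. **QED**

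## 5 Symmetric cones

Let $\mathbb V$ be a Euclidean Jordan algebra with the trace inner product, and let $r$ be the largest rank of its simple ideals. We use the spectral theorem, the Peirce decomposition and the classification of simple algebras; see [5]. Here $\|\cdot\|_{op}$ is the largest modulus of an eigenvalue. Put $c=(x^2+y^2)^{1/2}$, $\Phi=c-x-y$ and $\mathcal L_a(g)=2a\circ g$. Condition (N) becomes
$$\langle\nabla h(a),e\rangle=0\quad\text{whenever $e$ is an idempotent with }a\circ e=0.\tag{N$'$}$$

**Theorem 5.1** *Theorem 3.1 holds on $\mathbb V$ with (N$'$) in place of (N). If $h$ is differentiable and satisfies (N$'$), then*
$$\mathrm{Lip}(\nabla h)\le\mathrm{Lip}(\nabla\Psi_h)\le(70+7\ln r)\,\mathrm{Lip}(\nabla h).$$

**Proof.** The proofs of necessity and of the lower bound use only elements with a common Jordan frame. They carry over with $e$ in place of $vv^T$.

We next replace Lemma 2.1. In a Jordan frame of $a$, the forms $\|a\circ g\|^2$ and $\langle a^2,g^2\rangle$ weight the squared Peirce components of $g$ by $(a_i+a_j)^2/4$ and $(a_i^2+a_j^2)/2$, respectively. Hence
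$$\|x\circ g\|^2+\|y\circ g\|^2\le\langle c^2,g^2\rangle\le2\|c\circ g\|^2.\tag{5}$$
This also holds for the smoothed root $c_\epsilon=(x^2+y^2+\epsilon\mathbf 1)^{1/2}$ used in [11]. The derivative $z$ of $c_\epsilon$ in the direction $(u,v)$ solves $c_\epsilon\circ z=x\circ u+y\circ v$. Choosing $g$ with $c_\epsilon\circ g=z$, we get
$$\|z\|^2=\langle x\circ g,u\rangle+\langle y\circ g,v\rangle\le\sqrt2\,\|z\|\,\|(u,v)\|.$$
Letting $\epsilon\to0$ shows that $c$ is $\sqrt2$-Lipschitz, so $\Phi$ is $2\sqrt2$-Lipschitz.

The kernel of $\mathcal L_c$ is spanned by idempotents $e$ with $c\circ e=0$. By (5), these satisfy $\Phi\circ e=0$. So (N$'$) places $H=\nabla h(\Phi)$ in the range of $\mathcal L_c$. The proof of Lemma 3.1 now applies, with (5) in place of Lemma 2.1(b). It proves sufficiency, and with $L=\mathrm{Lip}(\nabla h)$ it gives
$$\mathrm{Lip}(\nabla\Psi_h)\le8L+6\sup\{\|\mathcal L_c^{-1}(H)\|_{op}:c\text{ invertible}\}.\tag{6}$$

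Assume that $L$ is finite. Let $e$ be a primitive idempotent, and let $a=a_1+a_{1/2}+a_0$ be the Peirce decomposition of $a$ relative to $e$. Then $a_0\circ e=0$ and $\|a-a_0\|^2\le2\langle a^2,e\rangle$. Also, $a\mapsto\langle a^2,e\rangle^{1/2}$ is a seminorm. Taking $a=\Phi$ and using (N$'$) at $a_0$, we obtain
$$|\langle H,e\rangle|\le\sqrt2\,L\langle\Phi^2,e\rangle^{1/2}\le\kappa\langle c^2,e\rangle^{1/2},\qquad\kappa=(2+\sqrt2)L.\tag{7}$$

For invertible $c$, the equation $\mathcal L_c(g)=H$ splits over the simple ideals, and we bound $g$ in each. An ideal of Hermitian $k\times k$ matrices over the real numbers, complex numbers or quaternions acts by real symmetric matrices of order at most $4k$. With $e=vv^*$, inequality (7) is the hypothesis of Lemma 3.3. Thus $\|g\|_{op}\le\frac2\pi\kappa\ell_{4r}$ in such an ideal.

Every other simple ideal has rank at most three. There, write $c=\sum c_ie_i$, so that the Peirce components satisfy $g_{ij}=H_{ij}/(c_i+c_j)$. By (7), $\|g_{ii}\|\le\kappa/2$. For $i<j$, apply (7) to the primitive idempotents of the rank-two Peirce subalgebra with unit $e_i+e_j$. The projection of $H$ on that subalgebra then has both eigenvalues bounded in modulus by $\kappa\max(c_i,c_j)$, whence $\|g_{ij}\|\le\sqrt2\,\kappa$. Summing the squares gives $\|g\|_{op}\le\|g\|\le3\kappa$.

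Inserting these bounds in (6) yields
$$\mathrm{Lip}(\nabla\Psi_h)\le8L+6\kappa\max\{3,\tfrac2\pi\ell_{4r}\}\le(70+7\ln r)L.$$
**QED**
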